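\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.1cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\ZF}{\mathsf{ZF}}
\newcommand{\ZFA}{\mathsf{ZFA}}
\newcommand{\DC}{\mathsf{DC}}
\newcommand{\HB}{\mathsf{HB}}
\newcommand{\MC}{\mathsf{MC}}
\newcommand{\CL}{\mathsf{CL}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{The Br\o ndsted--Rockafellar theorem and the axiom of dependent choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, over $\ZF$, the Br\o ndsted--Rockafellar theorem in complete geodesic spaces is equivalent to the axiom of dependent choice, and that this is already so for Lipschitz convex functionals on the spaces $\ell^1(I)$. The classical Br\o ndsted--Rockafellar theorem, the Bishop--Phelps theorem and the maximal monotonicity of subdifferentials are each equivalent to dependent choice together with the Hahn--Banach theorem. In set theory with atoms, the linear statements no longer imply dependent choice, while the geodesic one still does.
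\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction, main results and related work}

\subsection{The question, the classical theorem and an overview of the results}
A convex functional may fail to attain its infimum. A large part of infinite-dimensional convex analysis rests on the fact that it nevertheless has points where it is almost flat.

\begin{theorem*}[Br\o ndsted--Rockafellar \cite{BR}]
Let $\Phi:X\to\R\cup\{+\infty\}$ be proper, convex, lower semicontinuous and bounded from below on a real Banach space $X$. If $\varepsilon,\lambda>0$ and $\Phi(u)\le\inf\Phi+\varepsilon$, then there are $\hat u\in X$ and $\xi\in\partial\Phi(\hat u)$ with
\[
(a)\ \ \|u-\hat u\|\le\lambda\qquad (b)\ \ \Phi(\hat u)\le\Phi(u)\qquad (c)\ \ \|\xi\|\le\frac{\varepsilon}{\lambda}.
\]
\end{theorem*}

\noindent
The proof in \cite{BR} uses Zorn's lemma. In Hilbert spaces, Carlier \cite[Theorem 4.1]{Ca} replaced it with a formula. Dom\'inguez Corella and Villegas-Acu\~na \cite[Theorem 1.1]{DV} then showed that, in any geodesic space, a suitable proximal point of $u$ can serve as $\hat u$. Their argument involves no infinite choices, but it needs a proximal point to exist. This suggests the following question.
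\begin{center}
\emph{How much choice does the theorem require when no proximal point is given?}
\end{center}

\noindent
Without convexity the answer is known. Ekeland's variational principle \cite{Ek} is equivalent to the axiom of dependent choice; see Brunner \cite{Br} and Dodu and Morillon \cite{DM}, and Turinici \cite{Tu} for a version in discrete spaces. Hence dependent choice and the Hahn--Banach theorem suffice for the theorem above. It is also known, by work of Luxemburg and V\"ath \cite{LV}, that the existence of nonzero bounded functionals implies the Hahn--Banach theorem.
\smallbreak\noindent
These results leave open whether dependent choice is needed for \emph{convex} functionals, and we have not found this question in the literature. There is a good reason to expect that less is enough. In a convex problem one never has to decide among finitely many candidates, because their average is again a candidate. We show that over $\ZF$ this saves nothing. Our results are the following.
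\begin{itemize}
\item[(1)] \textbf{The variational form.} The existence of Br\o ndsted--Rockafellar points in complete geodesic spaces is equivalent to dependent choice (Theorem~\ref{thm1}). If that axiom fails, some space $\ell^1(I)$ carries a nonnegative Lipschitz convex functional whose slope equals one everywhere.
\smallbreak
\item[(2)] \textbf{Three classical theorems.} The theorem above, the Bishop--Phelps theorem \cite{BP} and Rockafellar's maximal monotonicity theorem \cite{Ro} are each equivalent to the conjunction of dependent choice and the Hahn--Banach theorem (Theorem~\ref{thm2}).
\smallbreak
\item[(3)] \textbf{Fixed points and error bounds.} In the two applications given in \cite[Section 1.3]{DV}, completeness and lower semicontinuity can take the place of proximal points exactly when dependent choice holds (Proposition~\ref{P1}).
\smallbreak
\item[(4)] \textbf{A difference between linear and geodesic spaces.} When atoms are allowed, averaging does help. The Banach space theorem is then strictly weaker than dependent choice (Theorem~\ref{thmA}), whereas the geodesic theorem remains equivalent to it (Theorem~\ref{thmG}).
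\end{itemize}
The first three results are stated in the rest of this section and proved in Section~\ref{proofs}. Section~\ref{atoms} treats atoms, and Appendix~\ref{sep} treats computability in separable spaces.

\subsection{The two equivalences and some remarks}\label{main}
Unless otherwise indicated, we work in Zermelo--Fraenkel set theory $\ZF$, with no form of choice. We write $\N=\{1,2,\dots\}$, and all vector spaces are real. We consider two axioms.
\begin{itemize}
\item[$\DC$:] If $R$ is a relation on a nonempty set $B$ and every $x\in B$ has some $y\in B$ with $xRy$, then there is a sequence in $B$ with $x_nRx_{n+1}$ for all $n$. (Equivalently, $x_1$ may be prescribed.)
\item[$\HB$:] A linear functional on a subspace of a vector space, dominated by a sublinear functional on the whole space, has a dominated linear extension to the whole space.
\end{itemize}
A metric space is \emph{complete} if every decreasing sequence of nonempty closed sets $E_k$ with $\diam E_k\to0$ has a common point; see \cite[Section 1]{BFK}. Closedness and semicontinuity are defined by neighborhoods, and the sum of a nonnegative family is the supremum of its finite partial sums.
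\smallbreak\noindent
For every set $I$, the space $\ell^1(I)$ is complete. Indeed, given $(E_k)$ as above, the $i$-th coordinates of the points of $E_k$ shrink to a number $x(i)$. Then $\sum_{i\in J}|x(i)-y(i)|\le\diam E_k$ for all $y\in E_k$ and all finite $J\subseteq I$, so $x\in\bigcap_kE_k$.
\smallbreak\noindent
As in \cite{DV}, a functional $\Phi:X\to\R\cup\{+\infty\}$ on a geodesic space is \emph{geodesically convex} if any two points are joined by some constant-speed geodesic $\gamma$ with $\Phi(\gamma(t))\le(1-t)\Phi(\gamma(0))+t\Phi(\gamma(1))$ for $t\in[0,1]$. We call $\Phi$ \emph{admissible} if it is moreover proper, lower semicontinuous and bounded from below. In statements about Banach spaces, the convexity required is the ordinary one. The \emph{slope} at $u\in\dom\Phi$ is
\[
|\partial\Phi|(u):=\limsup_{v\to u}\frac{\max\{\Phi(u)-\Phi(v),0\}}{d(u,v)}.
\]
By convexity, a finite slope is the least $L\ge0$ such that $\Phi(u)\le\Phi(v)+L\,d(u,v)$ for all $v\in X$, and the slope is infinite if there is no such $L$.

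\subsubsection{The variational form}
\begin{theorem}\label{thm1}
Over $\ZF$, the following statements are equivalent.
\begin{itemize}
\item[$(i)$] $\DC$.
\item[$(ii)$] If $\Phi$ is admissible on a complete geodesic space $X$, $\varepsilon,\lambda>0$ and $\Phi(u)\le\inf\Phi+\varepsilon$, then some $\hat u\in X$ satisfies
\begin{align}\label{abc}
(a)\ \ d(u,\hat u)\le\lambda\qquad (b)\ \ \Phi(\hat u)\le\Phi(u)\qquad (c)\ \ \Phi(\hat u)\le\Phi(v)+\frac{\varepsilon}{\lambda}d(v,\hat u)\quad\forall v\in X.
\end{align}
\item[$(iii)$] For every set $I$, every admissible functional on $\ell^1(I)$ has finite slope at some point of its domain.
\item[$(iv)$] For every set $I$, every convex $1$-Lipschitz functional $\Psi:\ell^1(I)\to[0,+\infty)$ has slope less than $1$ at some point.
\end{itemize}
\end{theorem}

\begin{remark}
The implications starting from $(i)$ are Ekeland's principle. The new part is that $(iii)$ and $(iv)$ imply $(i)$. In particular, these statements do not follow from the axiom of countable choice, which is strictly weaker than $\DC$ \cite[Chapter 8]{Je}.
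\end{remark}

\begin{remark}
A vector of $\ell^1(I)$ need not single out any index. It only singles out the finite sets on which it is large. We therefore construct a functional whose points of finite slope produce a countable union of finite sets with prescribed closure properties. An induction on rank then well-orders this union.
\end{remark}

\subsubsection{The forms involving the dual space}
\begin{theorem}\label{thm2}
Over $\ZF$, the following statements are equivalent.
\begin{itemize}
\item[$(i)$] $\HB$ and $\DC$.
\item[$(ii)$] The classical Br\o ndsted--Rockafellar theorem stated above.
\item[$(iii)$] Every admissible functional on a Banach space has a subgradient at some point.
\item[$(iv)$] For every Banach space $X$, the norm-attaining functionals are dense in $X^*$.
\item[$(v)$] The subdifferential of every proper convex lower semicontinuous functional on a Banach space is maximal monotone.
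\end{itemize}
\end{theorem}

\begin{remark}
Neither of $\HB$ and $\DC$ implies the other, and together they do not imply the axiom of choice; see \cite{HR}. Thus Zorn's lemma is strictly stronger than $(ii)$--$(v)$, and each of $\HB$ and $\DC$ is strictly weaker.
\end{remark}

\begin{remark}
Both theorems remain true if ``complete'' is taken to mean that Cauchy sequences converge. Our notion implies this one, and the two agree under $\DC$.
\end{remark}

\subsection{Fixed points and error bounds}\label{cons}
Proximal points are used in \cite[Propositions 1.10 and 1.11]{DV} to find a point fixed by all Caristi maps at once, and to pass from a slope error bound to a growth condition. The next result gives the cost of doing without them.

\begin{proposition}\label{P1}
Fix $p\in(1,+\infty)$. Over $\ZF$, each of the following assertions, made for all admissible functionals $\Phi$ on complete geodesic spaces $X$, is equivalent to $\DC$. The same holds if they are made only for Banach spaces.
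\begin{itemize}
\item[$(i)$] Some point is fixed by every $T:X\to X$ satisfying $\Phi(Tv)+d(v,Tv)\le\Phi(v)$ for all $v\in X$.
\item[$(ii)$] Suppose that the set $\Lambda$ of minimizers of $\Phi$ is nonempty and that, for some $\kappa>0$,
\begin{align}\label{subreg}
\dist(u,\Lambda)^{p-1}\le\kappa\,|\partial\Phi|(u)\quad\forall u\in\dom\Phi.
\end{align}
Then there is $c>0$ such that $\Phi(u)\ge\inf\Phi+c\dist(u,\Lambda)^p$ for all $u\in X$.
\end{itemize}
\end{proposition}

\subsection{Three examples}

\subsubsection{Failure in Cohen's model}
In the basic Cohen model, the Boolean prime ideal theorem holds, and hence so does $\HB$. That model contains an infinite set $A\subseteq\R$ with no countably infinite subset; see \cite[Chapters 5 and 7]{Je}. For $x=(4^{-n}\mu_n)_{n\in\N}\in\ell^1(\N\times A)$, where each $\mu_n$ is a probability vector on $A$, put
\[
\Phi(x):=\sum_{n\in\N}2^{-n}\|\mu_n\|_\infty,
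\]
and put $\Phi:=+\infty$ elsewhere. This functional is admissible. For $x\in\dom\Phi$, the union of the supports of the $\mu_n$ is a countable union of finite sets of reals. It is therefore countable, and so has a finite number $k$ of elements. Replacing $\mu_n$ with the uniform distribution on $2k$ points lowers $\Phi$ by at least $2^{-n}/(2k)$ and moves $x$ by at most $2\cdot4^{-n}$. Since $n$ is arbitrary, $|\partial\Phi|(x)=+\infty$.

\subsubsection{Hilbert spaces}
In Theorem~\ref{thm1}, $\ell^1(I)$ cannot be replaced with $\ell^2(I)$. If $\Phi$ is admissible on a Hilbert space and $\Theta:=\Phi+\frac{\varepsilon}{2\lambda^2}\|\cdot-u\|^2$, the parallelogram law shows that the closed sets $\{\Theta\le\inf\Theta+1/k\}$ have diameters tending to zero. Their common point satisfies \eqref{abc} by \cite[Theorem 1.1]{DV}, and no choice has been used.

\subsubsection{Separable spaces}\label{exsep}
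Statement $(ii)$ of Theorem~\ref{thm1} also holds in $\ZF$ when $X$ is separable. Its proof in Subsection~\ref{pf1} only selects points from nonempty closed sets, and a dense sequence provides a rule for doing so: at step $k$, intersect the current set with the first closed ball of radius $2^{-k}$, centered at a term of the sequence, that meets it.

\section{Proofs of the results in subsections \ref{main} and \ref{cons}}\label{proofs}

\subsection{A closure principle}
A \emph{closure problem} is a pair $(A,W)$, where $A$ is a set and $W$ assigns a nonempty set $W(F)\subseteq A$ to every finite $F\subseteq A$, including $F=\emptyset$. A \emph{solution} is a set $M\subseteq A$ which is the union of a sequence of finite sets and satisfies
\[
M\cap W(F)\neq\emptyset\quad\text{for every finite }F\subseteq M.
\]
Let $\CL$ denote the statement that every closure problem has a solution.
\smallbreak\noindent
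Without choice, the union of a sequence of finite sets need not be countable. The next lemma gets around this by an induction on rank. It is modeled on the classical proof that the axiom of multiple choice implies the axiom of choice \cite[Theorem 9.1]{Je}.

\begin{lemma}\label{rank}
Over $\ZF$, $\CL$ implies $\DC$.
\end{lemma}

\begin{proof}
Let $R$ and $B$ be as in $\DC$, and let $A$ be a transitive set with $B\subseteq A$. Define
\[
W(\emptyset):=B,\qquad W(\{x\}):=\{y\in B:xRy\}\ \text{ for }x\in B,\qquad W(\{x,y\}):=x\mathbin{\triangle}y\ \text{ for }x\ne y,
\]
and $W(F):=A$ in all other cases. The symmetric difference $x\mathbin{\triangle}y$ is nonempty by extensionality, and is contained in $A$ by transitivity. Let $M=\bigcup_nF_n$ be a solution, with each $F_n$ finite. For $x\in M$, let $\nu(x)$ be the least $n$ such that $x\in F_n$.
\smallbreak\noindent
Let $M_\alpha$ be the set of elements of $M$ of rank $\alpha$. We define a well-ordering $<_\alpha$ of $M_\alpha$ by recursion on $\alpha$. Given $<_\beta$ for all $\beta<\alpha$, the set $M_{<\alpha}:=\bigcup_{\beta<\alpha}M_\beta$ is well-ordered by comparing ranks first and then using $<_\beta$. Its subsets are then linearly ordered by declaring that $P\lhd Q$ if the least element of $P\mathbin{\triangle}Q$ lies in $Q$.
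\smallbreak\noindent
For $x\in M_\alpha$ we have $x\cap M\subseteq M_{<\alpha}$. The map $x\mapsto x\cap M$ is injective on $M_\alpha$, because $M$ meets $x\mathbin{\triangle}y$ whenever $x,y\in M$ are distinct. Hence
\[
x<_\alpha y\quad:\Longleftrightarrow\quad \nu(x)<\nu(y),\ \text{ or }\ \nu(x)=\nu(y)\text{ and }x\cap M\lhd y\cap M
\]
defines a linear order on $M_\alpha$. It is a well-ordering, since the fibers of $\nu$ are finite.
\smallbreak\noindent
No choices are made in this recursion, so it yields a well-ordering of $M$. Let $x_1$ be the least element of $M\cap B$, and let $x_{n+1}$ be the least element of $M\cap W(\{x_n\})$. Then $x_nRx_{n+1}$ for all $n$.
\end{proof}

\subsection{A convex functional attached to a closure problem}

\begin{lemma}\label{key}
Suppose that the closure problem $(A,W)$ has no solution. Then there are a set $I$, a nonempty closed convex subset $C$ of the unit ball of $\ell^1(I)$, and an admissible functional $\Phi$ with $\dom\Phi=C$ and $\inf\Phi=0$, which is bounded and continuous on $C$ and satisfies
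\[
|\partial\Phi|(x)=+\infty\quad\forall x\in C.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the set $C$.} Let $D$ be the set of pairs $(F,G)$ of finite subsets of $A$ such that $G$ meets $W(F')$ for every $F'\subseteq F$. We think of $F$ as an input and of $G$ as an output. Every finite $F$ is the input of some pair in $D$, as only finitely many choices are involved. Every output is nonempty, as it meets $W(\emptyset)$. For a probability vector $\mu\in\ell^1(D)$ and $a\in A$, set
\[
\mu^{\rm in}(a):=\sum_{(F,G):\,a\in F}\mu(F,G),\qquad \mu^{\rm out}(a):=\sum_{(F,G):\,a\in G}\frac{\mu(F,G)}{|G|}.
\]
Then $0\le\mu^{\rm in}(a)\le1$ and $\sum_a\mu^{\rm out}(a)=1$. Put $w_n:=2^{-n^2}$, $I:=\N\times D$ and
\[
C:=\big\{x=(w_n^2\mu_n)_{n\in\N}:\ \text{each }\mu_n\text{ is a probability vector on }D\big\}.
\]
This is a closed convex subset of the unit ball of $\ell^1(I)$. It is nonempty, since all the $\mu_n$ can be taken equal to one Dirac mass.
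\smallbreak\noindent
\emph{Step 2: the functional.} For $x\in C$ and $n\in\N$, define
\[
h_n(a):=n\sum_{j<n}\mu_j^{\rm out}(a),\qquad Q_n(x):=\sum_{a\in A}\min\big\{h_n(a),\,\mu_n^{\rm in}(a)\big\}.
\]
Thus $Q_n$ rewards the $n$-th block for using the outputs of the earlier blocks as inputs. Since $\sum_ah_n(a)=n(n-1)$, we have $0\le Q_n\le n^2$. Each summand is a minimum of two affine functions of $x$, so $Q_n$ is concave. If $x'=(w_j^2\mu_j')_j\in C$, then
\[
|Q_n(x)-Q_n(x')|\le n\sum_{j<n}\|\mu_j-\mu_j'\|_1+\sum_{a\in A}\min\big\{h_n(a),\|\mu_n-\mu_n'\|_1\big\},
\]
where $h_n$ is computed at $x$. As $h_n$ is summable, the right-hand side tends to zero when $x'\to x$. Hence $Q_n$ is continuous. Set
\[
\Phi(x):=c_0-\sum_{n\in\N}w_nQ_n(x)\quad\text{for }x\in C,\qquad \Phi(x):=+\infty\quad\text{for }x\notin C,
\]
where the constant $c_0$ makes $\inf\Phi=0$. The series converges uniformly on $C$. So $\Phi$ is admissible, and it is bounded and continuous on $C$.
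\smallbreak\noindent
\emph{Step 3: the slope.} Fix $x\in C$, and let $M$ be the set of all $a$ such that $\mu_j^{\rm out}(a)>0$ for some $j$. Then $M$ is the increasing union of the finite sets $\{a:h_n(a)\ge1\}$. Since $M$ is not a solution, there is a finite $F_0\subseteq M$ with $M\cap W(F_0)=\emptyset$.
\smallbreak\noindent
If $\mu_n(F,G)>0$, then $G\subseteq M$. So $G$ misses $W(F_0)$, and the definition of $D$ gives $|F_0\setminus F|\ge1$. Averaging this inequality with respect to $\mu_n$, we get
\[
\sum_{a\in F_0}\big(1-\mu_n^{\rm in}(a)\big)\ge1\quad\forall n\in\N.
\]
Let $n$ be so large that $h_n\ge1$ on $F_0$ and $\sum_{j>n}j^2w_j\le w_n/4$. Both conditions hold for all large $n$. The first one and the last display give
\[
\sum_{a\in A}\min\{h_n(a),1\}\ge Q_n(x)+1.
\]
Hence there is a finite $E\subseteq A$ with $\sum_{a\in E}\min\{h_n(a),1\}\ge Q_n(x)+\frac12$. Take $G$ such that $(E,G)\in D$, and let $y\in C$ be obtained from $x$ by replacing $\mu_n$ with the Dirac mass at $(E,G)$.
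\smallbreak\noindent
This replacement changes neither $h_n$ nor the $Q_j$ with $j<n$. It raises $Q_n$ by at least $\frac12$, and lowers each $Q_j$ with $j>n$ by at most $j^2$. Therefore
\[
\Phi(x)-\Phi(y)\ge\frac{w_n}2-\sum_{j>n}j^2w_j\ge\frac{w_n}4,\qquad \|x-y\|_1\le2w_n^2.
\]
It follows that $|\partial\Phi|(x)\ge1/(8w_n)$ for all large $n$.
\end{proof}

\begin{lemma}\label{lip}
Let $\Phi$ be as in Lemma~\ref{key}, and let $\Psi(u):=\inf_v\{\Phi(v)+\|u-v\|\}$. Then $\Psi$ is convex and $1$-Lipschitz, $\Psi(u)\ge\max\{\|u\|-1,0\}$, and $|\partial\Psi|(u)=1$ for every $u\in\ell^1(I)$.
\end{lemma}

\begin{proof}
Only the last assertion needs an argument. Suppose that $s:=|\partial\Psi|(u)<1$. As $\Psi\le\Phi$, we have
\begin{align}\label{env}
\Psi(u)\le\Psi(v)+s\|u-v\|\le\Phi(v)+s\|u-v\|\quad\forall v.
\end{align}
Given $\eta>0$, there is $v$ with $\Phi(v)+\|u-v\|\le\Psi(u)+\eta$, and \eqref{env} forces $\|u-v\|\le\eta/(1-s)$. By lower semicontinuity, $\Phi(u)\le\Psi(u)$. Hence $u\in C$, and \eqref{env} gives $|\partial\Phi|(u)\le s$, which is a contradiction.
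\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{pf1}
We first recall the standard proof of $(i)\Rightarrow(ii)$, because it will be reused. For $v\in\dom\Phi$, let
\begin{align}\label{S}
K(v):=\Big\{z:\Phi(z)+\frac\varepsilon\lambda d(v,z)\le\Phi(v)\Big\},\qquad S(v):=\Big\{z\in K(v):2\Phi(z)\le\Phi(v)+\inf_{K(v)}\Phi\Big\}.
\end{align}
These sets are nonempty and closed, and $K(z)\subseteq K(v)$ whenever $z\in K(v)$. By $\DC$, there is a sequence with $u_1=u$ and $u_{n+1}\in S(u_n)$. This is the only use of choice.
\smallbreak\noindent
Telescoping gives $\sum_nd(u_n,u_{n+1})\le\lambda$. So $(u_n)$ converges to a point $\hat u\in\bigcap_nK(u_n)$, which satisfies $(a)$ and $(b)$. If $v\in K(\hat u)$, then $v\in K(u_n)$, and hence $\Phi(v)\ge2\Phi(u_{n+1})-\Phi(u_n)$ for all $n$. In the limit, $\Phi(v)\ge\Phi(\hat u)$, so $v=\hat u$. This proves $(c)$.
\smallbreak\noindent
Taking $\lambda=2\varepsilon$ in $(ii)$ gives $(iii)$ and $(iv)$. Finally, if $\DC$ fails, Lemma~\ref{rank} provides a closure problem without solution. Then $(iii)$ fails by Lemma~\ref{key}, and $(iv)$ fails by Lemma~\ref{lip}. \hfill$\square$

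\subsection{Proof of Theorem \ref{thm2}}\label{pf2}
\emph{Statement $(i)$ implies the others.} These arguments are the usual ones. We include them to show that they need only $\HB$ and the validity of \eqref{abc} in Banach spaces. Recall that $\HB$ gives the sum rule $\partial(\Phi+g)=\partial\Phi+\partial g$ for proper convex $\Phi$ and continuous convex $g$, by separating a convex set from an open convex set.
\smallbreak\noindent
A point satisfying \eqref{abc} minimizes $\Phi+\frac\varepsilon\lambda\|\cdot-\hat u\|$, so the sum rule yields $(ii)$. Given $f\in X^*$, apply $(ii)$ to the functional equal to $-f$ on the closed unit ball and to $+\infty$ elsewhere. This gives arbitrarily small $\xi$ such that $f+\xi$ attains its norm. Thus $(ii)$ implies $(iv)$.
\smallbreak\noindent
For $(v)$ we follow the idea of \cite{MS}. After a translation and a linear perturbation, it suffices to show that $0\in\partial\Phi(0)$ whenever $\langle\xi,x\rangle\ge0$ on the graph of $\partial\Phi$. By lower semicontinuity and convexity, $\Phi\ge-a-b\|\cdot\|$ for some constants $a,b$. So $\Theta:=\Phi+\frac12\|\cdot\|^2$ is admissible. For $\eta>0$, $(ii)$ gives $x$ and $\zeta\in\partial\Theta(x)$ with $\Theta(x)\le\inf\Theta+\eta$ and $\|\zeta\|\le\eta$. By the sum rule, $\langle\zeta,x\rangle=\langle\xi,x\rangle+\|x\|^2$ for some $\xi\in\partial\Phi(x)$, whence $\|x\|\le\eta$. By lower semicontinuity, $0$ minimizes $\Theta$, and the sum rule gives $0\in\partial\Phi(0)$.
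\smallbreak\noindent
\emph{The others imply $(i)$.} Clearly $(ii)$ implies $(iii)$. So does $(v)$, since the empty operator is not maximal monotone. We therefore assume that $(i)$ fails, and refute $(iii)$ and $(iv)$. Along with a counterexample to $(iii)$, we first find a Banach space $X$ and a convex $1$-Lipschitz functional $\Psi$ on $X$ such that
\begin{align}\label{bad}
\Psi\ge\max\{\|\cdot\|-1,0\}\quad\text{and}\quad\Psi\text{ has no subgradient of norm less than }1.
\end{align}
If $\DC$ fails, the functional of Lemma~\ref{key} has no subgradients, and that of Lemma~\ref{lip} satisfies \eqref{bad}.
\smallbreak\noindent
Suppose instead that $\DC$ holds and $\HB$ fails. Luxemburg and V\"ath \cite{LV} proved that $\HB$ holds provided that every nonzero Banach space admits a nonzero bounded linear functional. So there are a Banach space $Y$ with $Y^*=\{0\}$ and a vector $y\in Y$ with $\|y\|=1$. Let $X:=c_0(Y)$. Finitely supported sequences are dense in $X$, so $X^*=\{0\}$. The functional
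\[
\Psi(x):=\max\Big\{\|x\|-1,\ \sum_{n\in\N}2^{-n}\|x_n-y\|\Big\}
\]
is convex, $1$-Lipschitz and strictly positive. Its infimum is zero, as the points $(y,\dots,y,0,0,\dots)$ show. Having no minimizer, it has no subgradient. So it refutes $(iii)$ and satisfies \eqref{bad}.
\smallbreak\noindent
It remains to refute $(iv)$ using \eqref{bad}. Put $c:=\Psi(0)+1$, $r:=2c-1$ and
\[
B:=\big\{(x,t)\in X\times\R:\ \Psi(x)+t\le r,\ \ \Psi(-x)-t\le r\big\}.
\]
This set is closed, convex and symmetric. It contains all $(x,t)$ with $\|x\|+|t|\le c$, and its points satisfy $|t|\le r$ and $\|x\|\le2c$. It is thus the unit ball of an equivalent norm on $X\times\R$. The functionals
\[
g(x,t)=\langle\xi,x\rangle+st\quad\text{with}\quad\|\xi\|<s/4
\]
form a nonempty open subset of the dual. Suppose that one of them attains its maximum over $B$ at $(x,t)$. Comparing with $(0,c)\in B$, we get $st\ge sc-2c\|\xi\|$, so $t>c/2$. Since $\Psi(-x)\le\Psi(0)+\|x\|\le\Psi(x)+c$, it follows that
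\[
\Psi(-x)-t\le r+c-2t<r.
\]
The second constraint defining $B$ is thus inactive. So $(x,t)$ is a local, and hence a global, maximizer of $g$ over the convex set $\{(v,\tau):\Psi(v)+\tau\le r\}$. Therefore
\[
\langle\xi,v\rangle+s\big(r-\Psi(v)\big)\le\langle\xi,x\rangle+s\big(r-\Psi(x)\big)\quad\forall v\in X.
\]
This says that $\xi/s\in\partial\Psi(x)$, contrary to \eqref{bad}. \hfill$\square$

\subsection{Proof of Proposition \ref{P1}}
Assume $\DC$. We argue as in \cite{DV}, with Theorem~\ref{thm1} in place of proximal points. If $\hat u$ satisfies \eqref{abc} with $\lambda=2\varepsilon$, then every $T$ as in $(i)$ satisfies
\[
d(\hat u,T\hat u)\le\Phi(\hat u)-\Phi(T\hat u)\le\tfrac12d(\hat u,T\hat u),
\]
and so fixes $\hat u$. For $(ii)$, let $u\in\dom\Phi\setminus\Lambda$, $\varepsilon:=\Phi(u)-\inf\Phi$ and $\lambda:=\frac12\dist(u,\Lambda)$. A point $\hat u$ as in \eqref{abc} has $\dist(\hat u,\Lambda)\ge\lambda$ and slope at most $\varepsilon/\lambda$. Hence \eqref{subreg} gives $\lambda^p\le\kappa\varepsilon$, and $c=2^{-p}/\kappa$ works.
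\smallbreak\noindent
Assume now that $\DC$ fails, and take $\Phi$ and $C$ from Lemma~\ref{key}. Every $v\in\ell^1(I)$ admits some $z\ne v$ with $\Phi(z)+\|v-z\|\le\Phi(v)$. The map that sends $v$ to $z$ and fixes all other points satisfies the condition in $(i)$. So $(i)$ fails.
\smallbreak\noindent
To refute $(ii)$, define $\Theta$ on $\ell^1(I)\oplus_1\R$ by $\Theta(sx,s):=s\Phi(x)$ for $x\in C$ and $s\in[0,1]$, and by $+\infty$ elsewhere. This functional is convex, its domain is closed, and it is continuous on its domain. As $\Phi$ does not attain its infimum $0$, the only minimizer of $\Theta$ is $(0,0)$. At every other point of the domain the slope is infinite, as one sees by varying $x$ alone. So \eqref{subreg} holds. However, the points $(x,1)$ lie at distance at least $1$ from the minimizer, and $\inf_x\Theta(x,1)=0$. \hfill$\square$

\section{The theorem in set theory with atoms}\label{atoms}

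\subsection{Preliminaries}
In this section we work in $\ZFA$, the variant of $\ZF$ that admits atoms, that is, objects which have no elements and are not sets. Lemma~\ref{rank} used the fact that distinct objects have different elements, so it is no longer available. Lemma~\ref{key} is unaffected.
\smallbreak\noindent
The axiom of multiple choice $\MC$ states that, for every family of nonempty sets, there is a function $\sigma$ assigning to each member a nonempty finite subset of it. The second Fraenkel model satisfies $\ZFA+\MC$ and contains a sequence of pairs with no choice function \cite[Section 4.4 and Theorem 9.2]{Je}. In particular, $\DC$ fails there.

\subsection{Banach spaces}

\begin{theorem}\label{thmA}
Over $\ZFA$, statement $(ii)$ of Theorem~\ref{thm1}, restricted to Banach spaces, is equivalent to $\CL$. This statement and statements $(ii)$--$(v)$ of Theorem~\ref{thm2} all follow from $\MC$. Hence none of them implies $\DC$ over $\ZFA$.
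\end{theorem}

\begin{proof}
The restricted statement implies $\CL$ by Lemma~\ref{key}. Conversely, assume $\CL$. In a Banach space the sets $S(v)$ in \eqref{S} are convex. Let $b(F)$ denote the average of a nonempty finite set $F$. Consider the closure problem on $A:=\dom\Phi$ given by
\[
W(\emptyset):=\{u\},\qquad W(\{v\}):=S(v),\qquad W(F):=\{b(F)\}\ \text{ if }|F|\ge2,
\]
and let $M=\bigcup_kF_k$ be a solution. Put $u_1:=u\in M$. Given $u_n\in M$, let $k$ be least with $F_k\cap S(u_n)\ne\emptyset$, and put $u_{n+1}:=b(F_k\cap S(u_n))$. Then $u_{n+1}\in M\cap S(u_n)$, and the argument of Subsection~\ref{pf1} gives \eqref{abc}.
\smallbreak\noindent
Now assume $\MC$. A closure problem is solved by the union of the finite sets
\[
F_1:=\emptyset,\qquad F_{k+1}:=F_k\cup\bigcup_{F\subseteq F_k}\sigma(W(F)).
\]
Moreover, $\HB$ holds by a known averaging argument; cf.\ \cite{Pi}. One extends the given functional by transfinite recursion, taking unions at limit stages. If the current domain $U$ is not the whole space $V$, the dominated extensions to $U+\operatorname{span}\sigma(V\setminus U)$ form a nonempty convex set, and one takes the average of the finite subset that $\sigma$ selects from it. The recursion stops by Hartogs' theorem. The first part of Subsection~\ref{pf2} now gives $(ii)$--$(v)$.
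\end{proof}

\subsection{Geodesic spaces}
In a general geodesic space there is no canonical way of averaging finitely many points. This restores the full strength of the theorem.

\begin{theorem}\label{thmG}
Over $\ZFA$, statement $(ii)$ of Theorem~\ref{thm1} is equivalent to $\DC$.
\end{theorem}

\begin{proof}
That $\DC$ suffices was shown in Subsection~\ref{pf1}. Assume the statement. Then $\CL$ holds by Theorem~\ref{thmA}, and it is enough to prove that every sequence $(S_n)$ of nonempty finite sets has a choice function. Indeed, one can then choose enumerations for any sequence of finite sets, so solutions of closure problems are countable. A countable solution of the problem on $B$ with $W(\{x\})=\{y:xRy\}$, and $W(F)=B$ otherwise, yields the sequence required by $\DC$.
\smallbreak\noindent
Let $(\mathfrak M,m)$ be the measure algebra of $[0,1)$. We define it without choice, as the completion, for the metric $m(Z\mathbin{\triangle}Z')$, of the countable algebra generated by the intervals $[a,b)$ with rational endpoints. The Boolean operations and $m$ extend by uniform continuity. The distances to a dense sequence embed $\mathfrak M$ injectively in $\R^\N$, so we can fix a linear order on $\mathfrak M$. For $Z\in\mathfrak M$ and $\theta\in[0,1]$, let $Z^\theta:=Z\cap[0,r)$, where $r\in[0,1]$ is least with $m(Z\cap[0,r))=\theta\,m(Z)$. These elements increase with $\theta$.
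\smallbreak\noindent
Fix a label $*$ outside $\bigcup_nS_n$. Let $P_n$ be the set of partitions $E=(E_s)_{s\in S_n\cup\{*\}}$ of $[0,1)$ in $\mathfrak M$, with null pieces allowed. Put
\[
d_n(E,E'):=\sum_{s\ne t}m(E_s\cap E'_t)=\frac12\sum_sm(E_s\mathbin{\triangle}E'_s),\qquad \varphi_n(E):=m(E_*).
\]
Then $(P_n,d_n)$ is complete with diameter at most one, and $\varphi_n$ is continuous. Given $E,E'\in P_n$, define $\gamma(\theta)\in P_n$ as follows: in each cell $Z=E_s\cap E'_t$, give the label $t$ to $Z^\theta$ and the label $s$ to the rest. Then $\gamma$ joins $E$ to $E'$, and
\[
d_n(\gamma(\theta),\gamma(\theta'))=|\theta-\theta'|\,d_n(E,E'),\qquad \varphi_n(\gamma(\theta))=(1-\theta)\varphi_n(E)+\theta\varphi_n(E').
\]
Now let
\[
X:=\prod_{n\in\N}P_n,\qquad d:=\sum_{n\in\N}4^{-n}d_n,\qquad\Phi:=\sum_{n\in\N}2^{-n}\varphi_n.
\]
The space $X$ contains the point $u$ that uses only the label $*$, and it is complete by a coordinatewise argument. The geodesics above are given by a rule, so they can be run in all coordinates at once. Hence $X$ is geodesic and $\Phi$ is admissible.
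\smallbreak\noindent
Let $\hat u=(E^n)_n$ satisfy \eqref{abc} with $\varepsilon=\lambda=1$. For a fixed $n$, relabel $E^n_*$ with any element of $S_n$. Inequality $(c)$ gives $2^{-n}m(E_*^n)\le4^{-n}m(E^n_*)$, so $m(E^n_*)=0$. Hence some piece $E^n_s$ with $s\in S_n$ is not null. The non-null pieces are disjoint, and therefore distinct. Selecting, for each $n$, the label of the least one in the order of $\mathfrak M$ defines a choice function.
\end{proof}

\appendix
\section{The particular case of separable spaces}\label{sep}
By Subsection~\ref{exsep}, no choice is needed in separable spaces. We show here that the points in question may still be far from computable. Fern\'andez-Duque, Shafer and Yokoyama \cite{FSY} proved that, in second-order arithmetic, Ekeland's principle is equivalent to $\Pi^1_1$-comprehension. The following is a convex counterpart of their lower bound, stated in terms of Kleene's complete $\Pi^1_1$ set $\mathcal O$.

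\begin{proposition}
There is an admissible functional $\Phi$ on $\ell^1$ with $0\in\dom\Phi$ and the following properties. The complement of its epigraph is a computably enumerable union of rational balls, and $\mathcal O$ is computable from every point of $\dom\Phi$ at which the slope is finite.
\end{proposition}

\begin{proof}
Fix a uniformly computable sequence of trees $T_n\subseteq\N^{<\N}$ such that $n\in\mathcal O$ exactly when $T_n$ has no infinite branch. Call $f:\N^{<\N}\to[0,1]$ a \emph{flow on $T_n$} if it vanishes outside $T_n$ and $f(\tau)=\sum_kf(\tau k)$ for all $\tau$. Such a function satisfies $\sum_\tau2^{-|\tau|}f(\tau)=2f(\emptyset)$. On $\ell^1(\N\times\N^{<\N})$, put
\[
\Phi(x):=\sum_{n\in\N}2^{-n}\big(1-f_n(\emptyset)\big)\quad\text{if }x(n,\tau)=4^{-n}2^{-|\tau|}f_n(\tau)\text{ with each }f_n\text{ a flow on }T_n,
\]
and $\Phi(x):=+\infty$ otherwise. On its domain, $\Phi$ is the supremum of its partial sums. So the epigraph is cut out by a uniformly computable sequence of continuous affine inequalities. This gives admissibility and the first property.
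\smallbreak\noindent
Let $L:=|\partial\Phi|(x)<+\infty$. If $n\in\mathcal O$, then $f_n(\emptyset)=0$, because otherwise one could follow positive values of $f_n$ along an infinite branch. If $n\notin\mathcal O$, replace $f_n$ with the indicator of an infinite branch. This moves $x$ by at most $4\cdot4^{-n}$, so $1-f_n(\emptyset)\le4L\,2^{-n}$. Thus, for all but finitely many $n$, we have $f_n(\emptyset)=0$ if $n\in\mathcal O$ and $f_n(\emptyset)>\frac12$ if $n\notin\mathcal O$. Rational approximations of $x$ distinguish these two cases.
\end{proof}

\end{document}
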